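\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nl}{\mathrm{nl}}

\title{Asymptotically bent functions beyond Nyberg's bound\\ and linear codes close to the Kerdock codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Nyberg, a function from $m$ bits to $s$ bits cannot be bent if $s>m/2$. This is one of the few obstructions that apply to linear codes and not to systematic ones. We show that, for suitable $m$, it disappears asymptotically. Whenever $2g$ divides $m$ and $s=m-g$, we give an explicit function with nonlinearity at least $2^{m-1}-2^{m/2-1}-2^{\lfloor s/2\rfloor}$. For $g\ge3$ this exceeds the classical value $2^{m-1}-2^{m/2}$. It follows that, if $m-s\to\infty$, the covering radius bound is asymptotically attained for almost all even $m$. When $m/g$ is fixed, the differential uniformity of the same functions is within an additive constant of the optimum. We also obtain, when $n$ is a power of $16$, binary linear codes with the length $n$ and the size $n^2$ of the Kerdock code, whose distance is smaller than the Kerdock distance $(n-\sqrt n)/2$ by only $O(n^{3/8})$.
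\end{abstract}

\section{Introduction}

Bellini, Guerrini and Sala \cite{BGS} compare upper bounds for {\bf linear}, {\bf systematic} and {\bf non-linear} codes, the last term meaning codes with no restriction. They point out that the bounds valid for all codes are usually the best ones available for linear codes too. One would like to know whether better bounds for linear codes are waiting to be found, or whether linearity costs almost nothing. Sometimes it does have a cost: systematic codes can violate the Griesmer bound \cite{GMS}, and for $q>2$ and distance four, non-linear codes have smaller asymptotic redundancy than linear ones \cite{Yek}.

Here we consider the classical binary example, one of the systematic families mentioned in \cite{BGS}. For even $m\ge4$, the {\bf Kerdock code} \cite{Ker} has length $n=2^m$, size $n^2$ and distance
$$d_K=\frac{n-\sqrt n}{2},$$
and it contains the first-order Reed--Muller code. The classical linear codes of this length reach $d_K$ with $2n^{3/2}$ words (Kasami codes). With more words, up to about $n^2$, they only reach $n/2-\sqrt n$, so that $n-2d$ doubles (see \cite{MS}, and \cite{PMP} for recent work on such distances).

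There is a reason for the change at $2n^{3/2}$. Linear codes of dimension $m+s+1$ containing the Reed--Muller code correspond to functions $F:\FF_2^m\to\FF_2^s$, or S-boxes, and the distance of the code is the nonlinearity $\nl(F)$. The {\bf covering radius bound} says that $\nl(F)\le d_K$, and Nyberg \cite{Nyb91} proved that equality forces $s\le m/2$. For $s\ge m$ the Sidelnikov--Chabaud--Vaudenay bound \cite{CV} gives $n-2\,\nl(F)\ge\sqrt{2n}$. The range $m/2<s<m$ is a well-known open case \cite{Car}. For even $m$, the best nonlinearity that we know of there for an infinite family is $2^{m-1}-2^{m/2}$, obtained by dropping outputs from a function with $s=m$.

We show that the factor two is not a consequence of linearity.
\begin{itemize}
\item If $2g$ divides $m$ and $s=m-g$, there is an explicit $F$ with $\nl(F)\ge d_K-2^{\lfloor s/2\rfloor}$ (Theorem~\ref{thmA}). This beats $2^{m-1}-2^{m/2}$ for every $g\ge3$, and it is $d_K-o(\sqrt n)$ when $g\to\infty$.
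\item Consequently, if $m-s\to\infty$, the covering radius bound is asymptotically attained for almost all even $m$ (Corollary~\ref{corAll}).
\item For fixed $m/g$, the same $F$ has differential uniformity $2^{m-s}+O(1)$ (Theorem~\ref{thmDiff}). When $m/2<s<m$, no function has less than $2^{m-s}+2$.
\item If $4$ divides $m$, there is a linear code with the length and the size of the Kerdock code and with distance at least $d_K-2n^{3/8}-n^{1/4}$ (Theorem~\ref{thmB}).
\end{itemize}
For these parameters, then, no bound for linear codes can improve the main term of the general bound on $n-2d$.

The proofs are short and their ingredients are classical. The character sum of Section~\ref{secFirst} goes back to Gold and Kasami \cite{Gold,Kas}, and it underlies the codes of Calderbank and Goethals \cite{CG}. Joining functions with disjoint spectra is a known method for Boolean functions \cite{ZX}. The idea of replacing a function on a subspace where it is constant is Dobbertin's \cite{Dob}. The $q$-ary code used for Theorem~\ref{thmB} is a known twisted tensor product code \cite{Bet,CD}. Our contribution is to combine these so that all $2^s-1$ components of an S-box are controlled at once, for $s$ far above $m/2$, and so that the length is exactly a power of two.

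The closest earlier results that we know are those of Zhang and Pasalic \cite{ZP}, on balanced S-boxes of high nonlinearity with $s\le m/2$, and of Carlet, Chen and Qu \cite{CCQ}, on differential uniformity below $2^{m-s+1}$ with $s>m/2$. For $s=1$ and odd $m$, the asymptotic tightness of the covering radius bound is due to Schmidt \cite{Sch}.

\section{Preliminaries}

An $[n,k]$ {\bf code} is a $k$-dimensional subspace of $\FF_2^n$. An {\bf $(m,s)$-function} is a map $F:V\to W$, where $V$ and $W$ are $\FF_2$-vector spaces of dimensions $m$ and $s\ge1$. It is {\bf balanced} if it takes every value equally often.

\begin{definition}
The {\bf linearity} of $F$ is
$$L(F)=\max_{\beta\ne0,\ \alpha}\Big|\sum_{x\in V}(-1)^{\beta(F(x))+\alpha(x)}\Big|,$$
where $\alpha$ and $\beta$ range over the linear forms on $V$ and $W$. Its {\bf nonlinearity} is $\nl(F)=2^{m-1}-L(F)/2$.
\end{definition}

Parseval's identity gives $L(F)\ge2^{m/2}$, which is the covering radius bound. The function is {\bf bent} if equality holds.

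We write $C_F$ for the linear code formed by the words $(\beta(F(x))+\alpha(x)+e)_{x\in V}$, with $\alpha,\beta$ arbitrary linear forms and $e\in\FF_2$. If $\nl(F)>0$, then $C_F$ is a $[2^m,m+s+1]$ code of distance $\nl(F)$. Its words with $\beta=0$ form the first-order Reed--Muller code.

\begin{definition}
The {\bf differential uniformity} $\delta(F)$ is the largest number of solutions $x$ of an equation $F(x+u)+F(x)=w$ with $u\ne0$.
\end{definition}

Averaging over $w$ gives $\delta(F)\ge2^{m-s}$, and equality holds exactly for bent functions \cite{Nyb91}. Since $\delta(F)$ is even, Nyberg's theorem yields
\begin{equation}\label{eqNyb}
\delta(F)\ge2^{m-s}+2\qquad\text{for } m/2<s<m.
\end{equation}

We will compare our codes with the following form of the bounds of Sidelnikov and Levenshtein (see \cite{Lev}), which does not assume linearity.

\begin{proposition}\label{propGen}
Let $C$ be a binary code of length $n$ and distance $d$ with $M>\sqrt n(\sqrt n+1)^2/2$ words. Then
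$$n-2d\ \ge\ \sqrt n-\frac{(n+\sqrt n)^2}{2M}.$$
\end{proposition}

\begin{proof}
Put $\sigma=\sqrt n$ and $j=\max(n-2d,0)$. We may assume $j<\sigma$. Choose two words of $C$ uniformly and independently, and let $Y$ be $n$ minus twice their distance. The first three Delsarte inequalities \cite{MS} read
$$\EE Y\ge0,\qquad \EE Y^2\ge n,\qquad \EE Y^3\ge(3n-2)\,\EE Y.$$
Let
$$P(Y)=(j-Y)(Y+\sigma)^2=jn+(2j\sigma-n)Y-(2\sigma-j)Y^2-Y^3.$$
Since $2j\sigma-n\le3n-2$, the three inequalities give $\EE P(Y)\le-2n(\sigma-j)$. On the other hand, $P(Y)\ge0$ when the two words differ, so $\EE P(Y)\ge P(n)/M\ge-n(n+\sigma)^2/M$. Hence
$$\sigma-j\le\frac{(n+\sigma)^2}{2M}<\sigma.$$
In particular $j>0$, so $j=n-2d$.
\end{proof}

In the rest of the paper $g\ge1$, $q=2^g$, and $r$ is an {\bf odd} positive integer. We put $K=\FF_q$ and $E=\FF_{q^r}$. We write $T:E\to K$ for the trace, and $\chi(t)=(-1)^{\mathrm{Tr}_{K/\FF_2}(t)}$ for $t\in K$. We will use the following facts.
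\begin{enumerate}
\item[(i)] The additive characters of $E$ are the maps $y\mapsto\chi(T(ay))$, with $a\in E$.
\item[(ii)] For $t\in K$ we have $\chi(t^2)=\chi(t)$ and, as $r$ is odd, $T(t)=t$.
\item[(iii)] The map $y\mapsto y^{q+1}$ permutes $E$. Indeed $q^r-1\equiv-2\pmod{q+1}$ and $q+1$ is odd.
\end{enumerate}

\section{A first result for a family of quadratic forms}\label{secFirst}

The scalar multiples of the quadratic form $T(by^{q+1})$ have pairwise disjoint spectra. What matters for us is that this holds for \emph{every} $b\ne0$.

\begin{lemma}\label{lemGold}
Let $b\in E^*$, and let $z\in E^*$ be the unique element with $bz^{q+1}=1$. For $a\in E$ and $c\in K^*$ put
$$S(a,b,c)=\sum_{y\in E}\chi\big(c\,T(by^{q+1})+T(ay)\big).$$
Then $|S(a,b,c)|=q^{(r+1)/2}$ if $c=T(az)^2$, and $S(a,b,c)=0$ otherwise.
\end{lemma}

\begin{proof}
The element $z$ exists by (iii). Replacing $y$ with $zy$ and squaring the sum, we get
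$$S(a,b,c)^2=\sum_{h\in E}\chi\big(c\,T(h^{q+1})+T(azh)\big)\sum_{y\in E}\chi\big(c\,T(h^qy+hy^q)\big).$$
We have $T(h^qy+hy^q)=T\big((h^{q^2}+h)y^q\big)$. So the inner sum is $q^r$ if $h^{q^2}=h$, and $0$ otherwise. As $r$ is odd, $h^{q^2}=h$ means $h\in K$. For such $h$, (ii) gives
$$\chi\big(c\,T(h^{q+1})+T(azh)\big)=\chi\big(ch^2+h\,T(az)\big)=\chi\big((c+T(az)^2)h^2\big).$$
Squaring permutes $K$. Therefore the sum over $h\in K$ is $q$ if $c=T(az)^2$, and $0$ otherwise.
\end{proof}

We also need the standard estimate for the cube function.

\begin{lemma}\label{lemCube}
The function $G(y)=y^3$ on $\FF_{2^s}$ satisfies $L(G)\le2^{\lfloor s/2\rfloor+1}$ and $\delta(G)\le2$.
\end{lemma}

\begin{proof}
Let $\mathrm{Tr}$ be the absolute trace and $b\ne0$. We have $\mathrm{Tr}\big(b(h^2y+hy^2)\big)=\mathrm{Tr}\big((b^2h^4+bh)y^2\big)$. Squaring as in the previous proof,
$$\Big(\sum_y(-1)^{\mathrm{Tr}(by^3+ay)}\Big)^2\le2^s\,\big|\{h\mid b^2h^4+bh=0\}\big|.$$
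The nonzero elements of this set satisfy $h^3=1/b$. So the set has two elements if $s$ is odd, and at most four if $s$ is even. This proves the first claim. For the second, $(y+u)^3+y^3=w$ is a quadratic equation in $y$ when $u\ne0$.
\end{proof}

\section{Approaching the covering radius bound beyond Nyberg's bound}

Let $m$ be a positive multiple of $2g$. Then $r=m/g-1$ is odd, $E\times K$ has dimension $m$ over $\FF_2$, and $E$ has dimension $s=m-g$. Given $G:E\to E$, we define the $(m,s)$-function
\begin{equation}\label{eqF}
F_G:E\times K\to E,\qquad
F_G(y,c)=\begin{cases}c\,y^{q+1}&\text{if } c\ne0,\\ G(y)&\text{if } c=0.\end{cases}
\end{equation}
We write simply $F$ when $G(y)=y^3$.

\begin{theorem}\label{thmA}
Let $2g$ divide $m$ and let $s=m-g$. Then $L(F_G)\le2^{m/2}+L(G)$ for every $G$. In particular
$$\nl(F)\ \ge\ 2^{m-1}-2^{m/2-1}-2^{\lfloor s/2\rfloor}.$$
\end{theorem}

\begin{proof}
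By (i), the sums in the definition of $L(F_G)$ are
$$\sum_{y\in E,\ c\in K}\chi\big(T(bF_G(y,c))+T(ay)+\gamma c\big),\qquad b\in E^*,\ a\in E,\ \gamma\in K.$$
Separating $c=0$ from the other values, such a sum equals
$$\sum_{y\in E}\chi\big(T(bG(y)+ay)\big)+\sum_{c\in K^*}\chi(\gamma c)\,S(a,b,c).$$
The first part is at most $L(G)$ in absolute value. By Lemma~\ref{lemGold}, the second part has at most one nonzero term, whose absolute value is $q^{(r+1)/2}=2^{m/2}$. The bound on $\nl(F)$ now follows from Lemma~\ref{lemCube}.
\end{proof}

Since $m$ is even, the result can also be written as
\begin{equation}\label{eqRatio}
\frac{L(F)}{2^{m/2}}\ \le\ 1+2^{-\lfloor(g-1)/2\rfloor}.
\end{equation}
The classical value of this ratio is $2$, and the covering radius bound says that it is at least $1$. Already for $g=3$ we get at most $3/2$, for every multiple $m$ of $6$ and with $s=m-3$.

\begin{remark}
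By (iii), $F_G$ is balanced whenever $G$ is a permutation. This is the case for $G(y)=y^3$ when $g$ is odd. For any $g$ we may take $G(y)=y^{-1}$, with $G(0)=0$. Weil's bound $2^{s/2+1}$ for Kloosterman sums \cite{LN} gives $L(G)\le2^{s/2+1}+1$. So there are balanced functions with $L(F_G)\le 2^{m/2}+2^{s/2+1}+1$.
\end{remark}

Let $L(m,s)$ be the least linearity of an $(m,s)$-function. Dropping outputs cannot increase the linearity, so $L(m,s)$ is non-decreasing in $s$. This allows us to relax the divisibility condition.

\begin{corollary}\label{corAll}
Let $\epsilon>0$. The inequalities
$$2^{m/2}\le L(m,s)\le(1+\epsilon)\,2^{m/2}$$
hold in each of the following cases:
\begin{enumerate}
\item[(a)] $m$ is even and sufficiently large, $m/2$ is composite, and $s\le3m/4$;
\item[(b)] $s=s(m)$ is any function with $m-s(m)\to\infty$, and $m$ is even and outside a set of density zero, which depends on $\epsilon$ and on the function $s$.
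\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{eqRatio}), there is $g_0=g_0(\epsilon)$ such that the upper bound holds whenever $m/2$ has a divisor $g$ with $g_0\le g\le m-s$.

In case (a), take the largest proper divisor $g$ of $m/2$. Then $\sqrt{m/2}\le g\le m/4\le m-s$.

In case (b), fix $B\ge g_0$. For large $m$ we have $m-s(m)\ge B$, so $m$ can be an exception only if $m/2$ has no prime factor in $[g_0,B]$. The integers with no such factor have density $\prod_{g_0\le p\le B}(1-1/p)$, the product being over primes. This tends to $0$ as $B\to\infty$.
\end{proof}

In terms of codes we obtain the following.

\begin{corollary}\label{corCode}
Let $g\ge3$, let $m\ge4g$ be a multiple of $2g$, and let $n=2^m$. Then $C_F$ is an $[n,\,2m-g+1]$ code that contains the first-order Reed--Muller code and has distance at least $d_K-2^{-g/2}\sqrt n$. Every binary code of the same length and size, linear or not, has distance at most $d_K+2^{g-2}\le d_K+n^{1/4}/4$.
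\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thmA}, because $2^{\lfloor s/2\rfloor}\le2^{-g/2}\sqrt n$. For $M=n^2/2^{g-1}$ we have
$$\frac{(n+\sqrt n)^2}{2M}=2^{g-2}\big(1+n^{-1/2}\big)^2\le2^{g-1}<\sqrt n.$$
So Proposition~\ref{propGen} applies and gives $n-2d\ge\sqrt n-2^{g-1}$.
\end{proof}

\subsection{Differential uniformity}

Bent functions are also those of least possible differential uniformity. When $r$ is fixed, $F$ is close to optimal in this sense too.

\begin{theorem}\label{thmDiff}
Let $2g$ divide $m$, let $s=m-g$ and $r=s/g$. Then
$$\delta(F)\le2^{m-s}+2\cdot3^r-2.$$
\end{theorem}

\begin{proof}
Fix $(u,v)\in E\times K$ different from $(0,0)$, and $w\in E$. We count the solutions $(y,c)$ of
\begin{equation}\label{eqDer}
F(y+u,c+v)+F(y,c)=w.
\end{equation}

\emph{The case $v=0$.} Here $u\ne0$. By Lemma~\ref{lemCube} there are at most two solutions with $c=0$. For $c\ne0$ put $y=ux$, so that (\ref{eqDer}) becomes
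$$c\,(x^q+x+1)=w/u^{q+1}.$$
Applying $T$ gives $c=T(w/u^{q+1})$. Thus $c$ is determined, and then there are at most $q$ values of $x$. In all there are at most $q+2$ solutions.

\emph{The case $v\ne0$.} Suppose first that $c\notin\{0,v\}$ and put $t=(c+v)/v\in K$. The left side of (\ref{eqDer}) is
$$(c+v)(y+u)^{q+1}+c\,y^{q+1}=v\,(y+tu)^{q+1}+v\,(t+t^2)\,u^{q+1}.$$
By (iii) this is a permutation of $E$ in the variable $y$. So these values of $c$ give exactly $q-2$ solutions.

The map $(y,c)\mapsto(y+u,c+v)$ exchanges the solutions with $c=0$ and those with $c=v$. It remains to show that
\begin{equation}\label{eqPatch}
y^3+v\,(y+u)^{q+1}=w
\end{equation}
has at most $3^r$ solutions in $E$. A solution $y\ne u$ satisfies $y^q=R(y)$, where
$$R(X)=u^q+\frac{X^3+w}{v\,(X+u)}.$$
In lowest terms, $R$ has degree $e=3$ if $w\ne u^3$ and degree $e=2$ if $w=u^3$. In both cases $R(\infty)=\infty$. Let $R_i$ be obtained from $R$ by raising its coefficients to the power $q^i$. Then $y^{q^{i+1}}=R_i(y^{q^i})$ for all $i$. Since $y^{q^r}=y$, the element $y$ is a fixed point of
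$$R_{r-1}\circ\dots\circ R_1\circ R_0.$$
This rational map has degree $e^r\ge2$, so it has at most $e^r+1$ fixed points on the projective line, and one of them is $\infty$. Hence (\ref{eqPatch}) has at most $e^r$ solutions $y\ne u$. The value $y=u$ is a solution only when $w=u^3$, and then the total is at most $2^r+1\le3^r$.

So for $v\ne0$ there are at most $q-2+2\cdot3^r$ solutions. This number exceeds $q+2$, and $q=2^{m-s}$.
\end{proof}

For example, if $4$ divides $m$ and $s=3m/4$, the single function $F$ satisfies
$$L(F)\le2^{m/2}+2^{3m/8+1},\qquad\delta(F)\le2^{m/4}+52.$$
The corresponding lower bounds for all $(m,3m/4)$-functions are $2^{m/2}$ and, by (\ref{eqNyb}), $2^{m/4}+2$.

\subsection{Linear codes of the full Kerdock size}

The codes of Corollary~\ref{corCode} have $g-1$ dimensions fewer than the Kerdock code. If we no longer ask for the Reed--Muller subcode, we can recover these dimensions when $r=3$.

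Let $r=3$, and let $N(x)=x^{1+q+q^2}$ be the norm from $E$ to $K$. For $\alpha,\gamma\in K$ and $a,b\in E$ put
$$f(x)=\alpha N(x)+T(bx^{q+1})+T(ax)+\gamma\quad(x\in E),\qquad f(\infty)=\alpha.$$
These functions form a known $q$-ary code \cite{Bet,CD}. We include a proof of the bound on its distance that we need.

\begin{lemma}\label{lemZeros}
If $(\alpha,b,a,\gamma)\ne0$, then $f$ has at most $q^2+q+1$ zeros in $E\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha=0$. We claim that $f$ has at most $q^2+q$ zeros in $E$. If $b=0$, then $f$ is a nonzero affine function and has at most $q^2$ zeros. If $b\ne0$, the number of zeros in $E$ is
$$\frac1q\sum_{c\in K}\sum_{x\in E}\chi(cf(x))=q^2+\frac1q\sum_{c\in K^*}\chi(c\gamma)\,S(ca,b,c).$$
By Lemma~\ref{lemGold}, $S(ca,b,c)$ is nonzero only if $c=c^2\,T(az)^2$. This holds for at most one $c\in K^*$, and then $|S(ca,b,c)|=q^2$. The claim follows, and adding the zero at $\infty$ settles this case.

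Now let $\alpha\ne0$, so that $\infty$ is not a zero. We may assume that $f(x_0)=0$ for some $x_0\in E$. We have
$$N(x+x_0)=N(x)+T\big(x_0^{q^2}x^{q+1}\big)+T\big(x_0^{q+q^2}x\big)+N(x_0),$$
and $T(b(x+x_0)^{q+1})+T(bx^{q+1})$ is $K$-affine in $x$. So $f(x+x_0)$ has the same form as $f$, with the same $\alpha$, and we may assume $x_0=0$ and $\gamma=0$. For $x\ne0$ we then have
$$N(x)\,f(1/x)=T\big(a^{q^2}x^{q+1}\big)+T\big(b^qx\big)+\alpha.$$
The right side is covered by the claim, because it has no norm term and $\alpha\ne0$. Hence $f$ has at most $q^2+q$ zeros in $E^*$, besides the zero at $0$.
\end{proof}

\begin{theorem}\label{thmB}
Let $4$ divide $m$ and let $n=2^m$. There is an explicit binary linear $[n,2m]$ code of distance at least
$$\frac{n-\sqrt n}{2}-2n^{3/8}-n^{1/4}.$$
\end{theorem}

\begin{proof}
Take $g=m/4$, so that $n=q^4$. The messages are the tuples $(\alpha,b,a,\gamma)$, which form an $\FF_2$-space of dimension $8g=2m$. A codeword has two parts.

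The first part consists of the bits $\mathrm{Tr}_{K/\FF_2}(cf(x))$, for $c\in K^*$ and $x\in E\cup\{\infty\}$. Its length is $(q-1)(q^3+1)$. Each $x$ with $f(x)\ne0$ contributes exactly $q/2$ ones. By Lemma~\ref{lemZeros}, a nonzero message gives weight at least
$$\frac q2\,(q^3-q^2-q).$$
This number is positive, so the encoding is injective.

For the second part, fix an injective $\FF_2$-linear map from the messages to $E^3$, which has dimension $9g$. If $(\lambda_1,\lambda_3,\lambda_5)$ is the image of the message, take the bits
$$\mathrm{Tr}_{E/\FF_2}(\lambda_1x+\lambda_3x^3+\lambda_5x^5),\qquad x\in E,$$
and delete $q-1$ fixed positions. The Weil--Carlitz--Uchiyama bound \cite{LN} states that
$$\Big|\sum_{x\in E}(-1)^{\mathrm{Tr}_{E/\FF_2}(p(x))}\Big|\le(D-1)\sqrt{|E|}$$
for every polynomial $p$ of odd degree $D$. So a nonzero message gives weight at least $q^3/2-2q^{3/2}-(q-1)$ in this part.

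The total length is $(q-1)(q^3+1)+q^3-(q-1)=q^4$. The two weights add up to at least $(q^4-q^2)/2-2q^{3/2}-q+1$.
\end{proof}

By Proposition~\ref{propGen}, no binary code of length $n$ with $n^2$ words has distance larger than $d_K$. Hence, as $n$ runs over the powers of $16$, the least value of $n-2d$ for a code with $n^2$ words is $(1+o(1))\sqrt n$ in each of the three families: linear, systematic and non-linear.

\section{Comparison with known constructions, remarks and conclusion}

Table~\ref{tabF} lists some values given by Theorem~\ref{thmA}. Every row has $m/2<s<m$. The column ``classical'' is $2^{m-1}-2^{m/2}$, and the column $d_K$ is the covering radius bound. The last column is the bound (\ref{eqRatio}), to be compared with the classical ratio $2$ and the ideal ratio $1$.

\begin{table}[h]
\centering
\begin{tabular}{rrr|rrr|l}
\hline
$m$ & $s$ & $g$ & classical & Theorem~\ref{thmA} & $d_K$ & ratio\\
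\hline
12 & 9 & 3 & 1984 & {\bf 2000} & 2016 & 1.5\\
16 & 12 & 4 & 32512 & {\bf 32576} & 32640 & 1.5\\
18 & 15 & 3 & 130560 & {\bf 130688} & 130816 & 1.5\\
20 & 15 & 5 & 523264 & {\bf 523648} & 523776 & 1.25\\
24 & 21 & 3 & 8384512 & {\bf 8385536} & 8386560 & 1.5\\
24 & 18 & 6 & 8384512 & {\bf 8386048} & 8386560 & 1.25\\
28 & 21 & 7 & 134201344 & {\bf 134208512} & 134209536 & 1.125\\
\hline
\end{tabular}
\caption{Lower bounds on the nonlinearity of $(m,s)$-functions.}
\label{tabF}
\end{table}

The first row gives a $[4096,22]$ code of distance at least $2000$. The bound of Theorem~\ref{thmB} exceeds the classical distance $n/2-\sqrt n$ from $n=2^{20}$ on. The bound of Theorem~\ref{thmDiff} improves on the value $2^{m-s+1}$, obtained by dropping outputs from the cube function, as soon as $2^g\ge2\cdot3^r$. It says little when $g$ is fixed and $m$ grows.

Concatenating the $q$-ary codes of \cite{CG} with a simplex code already gives large binary linear codes with $n-2d\sim\sqrt n$. Their lengths are not powers of two, and they do not contain a Reed--Muller code, so they do not define S-boxes. The slice $c=0$ in (\ref{eqF}) is what supplies the missing positions.

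We have not settled the following cases.
\begin{itemize}
\item For odd $m$, and for $m$ equal to twice a prime, our construction gives no improvement with $s>m/2$.
\item For bounded $m-s$, we do not know whether $L(m,s)/2^{m/2}$ can tend to $1$. Our bound improves the classical one only for $m-s\ge3$.
\item We prove no new upper bound for linear codes. In particular we do not determine the exact gap in distance between the Kerdock code and the best linear code of the same length and size. We only show that it is $O(n^{3/8})$ when $n$ is a power of $16$.
\end{itemize}

For almost all even $m$, therefore, Nyberg's theorem forbids exact bentness but not asymptotic bentness, as long as $m-s\to\infty$. In that range a bound specific to linear codes can improve the covering radius bound only by a term $o(\sqrt n)$.

\end{document}
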